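# Return of Dirac eigenvalues to the imaginary axis at nonzero chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow the eigenvalues of a fixed realization of the real chiral Gaussian Dirac operator of Halasz, Osborn and Verbaarschot as the chemical potential $\mu$ is raised from zero. Pairs of eigenvalues leave the imaginary axis in collisions, but they also come back. For the quenched ensemble with $N\times N$ blocks we prove that the mean number of returns to the upper half axis is asymptotic to $N\log N/4\pi$, although only $N$ eigenvalues start there. For $N^{-1/2}\ll\mu\le\mu_0<1$, departures and returns have the same leading rate $N(1-\mu^2)/2\pi\mu$. From the difference of the rates we show that, for $0\le\mu\le\mu_0$, the mean fraction of imaginary eigenvalues is asymptotic to $1-\mu^2$ times Efetov's function of $\mu\sqrt N$. This proves the law observed numerically in this model and corrects it at fixed $\mu$.

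&nbsp;

The spectra of real nonhermitean random matrices have a feature that complex ones lack: a line of eigenvalues survives inside the two-dimensional cloud [1,2]. Halasz, Osborn and Verbaarschot [3] found such a line, on the imaginary axis, in the real version of Stephanov's random matrix Dirac operator [4]. This ensemble has the symmetries of two-color QCD at chemical potential $\mu$. In their simulations the fraction of imaginary eigenvalues falls steadily with $\mu\sqrt N$. It follows a curve that Efetov [2] had computed for a nonchiral ensemble at weak nonhermiticity [5]. In this letter we ask what happens along the way for one fixed matrix. Do the eigenvalues leave the axis for good, or do they come back, and if so how often? We find that the smooth decay is the small difference between two large opposite currents.

Most earlier results concern one value of the nonhermiticity at a time. The mean number of real eigenvalues is known for the real Ginibre ensemble [1] and its elliptic deformation [6], for which Efetov's formula is proved in [7]. Multiplying $\mu$ by a second Gaussian matrix gives a solvable chiral model [8], whose real version is treated in [9,10]. These solutions do not cover the model of [3]. The closest work on collisions is that of Grøsfjeld, Shapiro and Zarembo [11]. For a pencil of two independent real Gaussian matrices they found the mean number of real level crossings in dimension two, and numerical evidence that it grows linearly with the dimension. The attraction between conjugate eigenvalues was discussed in [12]. We have not found a count of returns along a path that starts at the hermitean point.

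The Dirac operator of [3] is

$$
D(\mu)=\begin{pmatrix}0&C+\mu\\-C^T+\mu&0\end{pmatrix},\tag{1}
$$

where $C$ is a real $N\times N$ matrix with independent centered Gaussian entries of variance $1/N$. No fermion determinant is included in the weight. The eigenvalues are $\pm i\sqrt\xi$, where $\xi$ runs over the roots of

$$
\chi(\xi,\mu)=\det[\xi-(C^T-\mu)(C+\mu)].
$$

Let $n(\mu)$ be the number of positive roots. Then $n(0)=N$. A positive root $\xi=y^2$ requires that $y^2+\mu^2$ be at most the squared operator norm of $C$, so $n$ vanishes for large $\mu$.

A *collision* is a point $y>0$, $\mu>0$ with $\chi=\chi_\xi=0$ at $\xi=y^2$. It is a *departure* if $\chi_{\xi\xi}\chi_\mu>0$ and a *return* if $\chi_{\xi\xi}\chi_\mu<0$. These lower and raise $n$ by two, respectively. Let $\nu_+(y,\mu)$ and $\nu_-(y,\mu)$ be their mean densities, and let $\nu_\pm(\mu)$ be the integrals over $y>0$. We abbreviate

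$$
a=\mu\sqrt N,\qquad \epsilon=1-\mu^2,\qquad h=y/2,\qquad r=|\epsilon-h^2|^{1/2}.
$$

We prove three results for $N\to\infty$. First, the mean total numbers of departures and of returns are

$$
\int_0^\infty\nu_\pm(\mu)\,d\mu\sim\frac{N\log N}{4\pi}.\tag{2}
$$

Second, if $a\to\infty$ and $\mu\to\mu_*\in[0,1)$, then

$$
\nu_\pm(y,\mu)\sim\frac{Nr}{\pi^2\mu},\qquad \nu_\pm(\mu)\sim\frac{N(1-\mu^2)}{2\pi\mu},\tag{3}
$$

where in the first formula $y$ is fixed and $0<y<2\sqrt{1-\mu_*^2}$. Third, uniformly for $0\le\mu\le\mu_0$ with any fixed $\mu_0<1$,

$$
\frac{\langle n(\mu)\rangle}{N}\sim(1-\mu^2)\,\alpha_0(a),\qquad
\alpha_0(a)=\frac2\pi\int_0^2dy\int_0^{\sqrt{1-y^2/4}}e^{-4a^2x^2}dx.\tag{4}
$$

Here $\alpha_0$ is Efetov's function, as plotted in [3], and $\alpha_0\sim1/a\sqrt\pi$ for large $a$. The factor $1-\mu^2$ was at least $0.96$ in that comparison.

The rest of the letter contains the proofs. We derive an exact formula for $\nu_\pm$, estimate the squared determinant in it, and find the law of the remaining resolvent element. We then assemble the rates and treat the eigenvalues that pass through the origin. Below, $\|\cdot\|$ is the Hilbert–Schmidt norm, $c$ is a small positive constant, and $\lesssim$ hides constants independent of $N,\mu,y$.

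We begin with the exact formula, for $N\ge5$. Given two positive roots $\xi_1,\xi_2$, choose orthogonal $U,V$ such that $U^T(C+\mu)V$ and $V^T(C^T-\mu)U$ are block upper triangular for the splitting $N=1+1+(N-2)$, with these roots in the first two places. This is a partial version of the decomposition in [8]. Put $W=U^TV$, and let $d$ be its upper left $2\times2$ corner. Then $U^TCV$ equals $\mu W$ above its diagonal blocks and $-\mu W$ below them. The diagonal blocks $c_1,c_2,X$ are free, and we choose signs so that $c_i>0$. We have

$$
\xi_i=c_i^2-\mu^2d_{ii}^2,\qquad \|C\|^2=\xi_1+\xi_2+\mu^2(4-\|d\|^2)+\|X\|^2 .
$$

Write $\chi=(\xi-\xi_1)(\xi-\xi_2)\hat\chi(\xi)$. We apply the Kac–Rice formula to the first columns of $U,V$ and then to the second columns, as is done for one matrix in [1,13]. The Jacobians are $|(\xi_1-\xi_2)\hat\chi(\xi_1)|$ and $|\hat\chi(\xi_2)|$. In dimension $m=N,N-1$, the volume of pairs of lines times the Gaussian normalization is $\pi(N/2)^{m-1}/\Gamma(m/2)^2$. The density of ordered pairs of roots is therefore

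$$
\frac{N^{2N-2}|\xi_1-\xi_2|}{4(N-2)!^2}\,e^{-N(\xi_1+\xi_2)/2-2a^2}
\Big\langle\frac{e^{a^2\|d\|^2/2}}{c_1c_2}\,|\hat\chi(\xi_1)\hat\chi(\xi_2)|\Big\rangle .\tag{5}
$$

In this average $W$ is Haar distributed and $X$ is an independent Gaussian matrix with entry variance $1/N$. Any conjugation invariant function of $C$ may be inserted.

To differentiate with respect to $\mu$ we write $\chi(y^2,\mu)=\det(H(U^TCV)-y+\mu J)$, where

$$
H(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad J=\begin{pmatrix}0&W\\-W^T&0\end{pmatrix}.
$$

We call the upper and lower coordinates with the same index a *site*, and group the sites as $1+1+(N-2)$. The matrix in the determinant is then block upper triangular, with off-diagonal blocks $2\mu J_{ij}$. Its last diagonal block is $Y=H(X)-y+\mu J_{33}$, and $\det Y=\hat\chi(y^2)$.

At $\xi_1=\xi_2=y^2$ the first two diagonal blocks are singular, with adjugates $-2c_ik_il_i^T$. Here $k_i$ is the unit vector along $(\sqrt{c_i+\mu d_{ii}},\sqrt{c_i-\mu d_{ii}})$, and $l_i$ is $k_i$ reversed. Only the blocks $(1,2)$ and $(1,3)$ of the full adjugate survive. Its trace with $J$ gives

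$$
\chi_\mu=8\mu c_1c_2\,j\,(j'-2\mu G)\det Y,\tag{6}
$$

where

$$
j=l_1^TJ_{12}k_2,\quad j'=k_1^TJ_{12}l_2,\quad G=w^TY^{-1}w',\quad w=J_{32}l_2,\quad w'=J_{31}k_1 .
$$

All collisions are parametrized by two flags, $X$, $y$ and $\mu$, a total of $N^2$ variables. By (6), the analytic function $\chi_{\xi\xi}\chi_\mu$ does not vanish identically on any component of this parameter space. Its zeros thus map to a null set of matrices $C$, so almost surely every collision is a departure or a return.

Near such a collision $\Theta=(\xi_1-\xi_2)^2$ is smooth in $\mu$, and at the collision $\dot\Theta=-4\chi_\mu/\hat\chi$. It is counted once by $\eta^{-1}\int|\dot\Theta|\,1_{0<\Theta<\eta}\,d\mu$ as $\eta\to0$. We average this count with (5), using a continuous cutoff compactly supported where $\chi_{\xi\xi}\chi_\mu\ne0$, and then remove the cutoff by monotone convergence. Since $|\xi_1-\xi_2|\,d\xi_1d\xi_2=\frac12d\xi\,d\Theta$, the result is

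$$
\nu_\pm(y,\mu)=\frac{8y\mu N^{2N-2}}{(N-2)!^2}\,e^{-Ny^2-2a^2}
\Big\langle e^{a^2\|d\|^2/2}(\det Y)^2\,[\,j(j'-2\mu G)\,]_\pm\Big\rangle ,\tag{7}
$$

where $[x]_\pm=\max(\pm x,0)$. By Stirling's formula the prefactor is asymptotic to $4N^3y\mu/\pi\mathcal N$, with

$$
\mathcal N=N^2e^{N(y^2+2\mu^2-2)}.
$$

The singular values of $W_{33}$ are $d_1,d_2,1,\dots,1$, where $d_1,d_2$ are those of $d$. In its singular bases, $J_{33}$ equals $d_i\omega$ on the first two sites and $\omega$ on the others, with $\omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. We call the first two sites *defects*. The vectors $w,w'$ are supported there.

From $J^TJ=1$ we see that $w,w'$ have unit length up to $O(\|d\|^2)$. The scalar products of their upper parts and of their lower parts are each $O(\|d\|^2)$. The $(3,1)$ block of $J^2=-1$ gives

$$
w^TJ_{33}w'=j'+O(\|d\|^3).\tag{8}
$$

Next we average two determinants by the fermionic method of [4,14]. Let $Y_0$ be $Y$ at $d=0$, and let $F_1,F_2$ be supported on the first $m$ sites, with $m\ge2$ fixed. Write $\det(Y_0+F_f)$ as a Grassmann integral over upper and lower fields $\alpha_f,\beta_f$, and put

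$$
\eta=(\bar\alpha_1,\alpha_1,\bar\alpha_2,\alpha_2),\qquad \zeta=(\beta_1,-\bar\beta_1,\beta_2,-\bar\beta_2).
$$

The average over $X$ gives $\exp[-N^{-1}\sum_{k<l}(\eta_k\cdot\eta_l)(\zeta_k\cdot\zeta_l)]$. After a Hubbard–Stratonovich transformation, an ordinary site carries the action

$$
i\sum_{k<l}(\mathcal P_{kl}\eta_k\eta_l+\mathcal Q_{kl}\zeta_k\zeta_l)+\sum_k\mu_k\eta_k\zeta_k,\qquad(\mu_k)=(\mu,-\mu,\mu,-\mu).
$$

Here

$$
\mathcal P_{12},\mathcal P_{34}=p_0\pm ip_1,\qquad \mathcal P_{14},\mathcal P_{23}=p_2\pm ip_3,\qquad \mathcal P_{13},-\mathcal P_{24}=p_4\pm ip_5,
$$

and $\mathcal Q$ is built from $q$ in the same way with $i\to-i$. The vectors are $p=\sigma+iye_0$ and $q=\bar\sigma+iye_0$, where $\sigma\in\mathbb C^6$ has density $(2N/\pi)^6e^{-2N|\sigma|^2}$. With $k',l'$ the indices complementary to $k,l$, the site integral is

$$
\begin{aligned}
\mathcal F&={\rm Pf}\,\mathcal P\;{\rm Pf}\,\mathcal Q+\sum_{k<l}\mu_{k'}\mu_{l'}\mathcal P_{kl}\mathcal Q_{kl}+\mu_1\mu_2\mu_3\mu_4\\
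&=(p\cdot p)(q\cdot q)+2\mu^2p\cdot\tilde q+\mu^4,
\end{aligned}\tag{9}
$$

where $\tilde q=(-q_0,-q_1,-q_2,-q_3,q_4,q_5)$. Hence

$$
\langle\det(Y_0+F_1)\det(Y_0+F_2)\rangle=\langle\mathcal F^{N-2-m}\,\Pi\rangle_\sigma\equiv I[\Pi].
$$

The integral $\Pi$ over the first $m$ sites is a polynomial independent of $N$, homogeneous of degree $4m$ in $p,q,\mu,F_1,F_2$. Derivatives in $F_1,F_2$ produce the averages of products of two minors.

We need two estimates for polynomials $\Pi$ of bounded degree and bounded coefficients. Put $\delta=N^{-1/2}\log N$ and $\psi(x)=x-1-\log x$. The first estimate is uniform in $y>0$ and $0<\mu\le3$:

$$
\frac{|I[\Pi]|}{\mathcal N}\lesssim\frac{1_{h^2\le\epsilon+\delta}}{(1+a)^3y^{7/4}r}\ \sup_{|p|^2,|q|^2\le\epsilon+\delta}|\Pi|\;+\;\text{negligible}.\tag{10}
$$

Negligible means $\lesssim N^{-A}y^{-1/2}e^{-y}$ for every $A$. For $\mu>1$ the right side may be multiplied by $e^{-N\psi(\mu^2)}$.

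The second estimate concerns the *bulk limit*, in which $\mu\to\mu_*<1$, $y<2\sqrt{1-\mu_*^2}$ is fixed, and $a$ has a finite or infinite limit. It reads

$$
I[\Pi]=\frac{\mathcal N}{\pi y\sqrt\epsilon}\Big(\int_{|t'|\le r}e^{-4a^2|t'|^2}\,\overline\Pi\,d^3t'+o\big((1+a)^{-3}\big)\Big).\tag{11}
$$

Here $\overline\Pi$ is the mean of $\Pi$ at $p=i(h,t',t'')$, $q=i(h,-t',-t'')$ over the circle of $t''\in\mathbb R^2$ with $|t''|^2=r^2-|t'|^2$.

To prove both, we may assume that $\Pi$ acquires a factor $e^{\pm i\kappa\theta}$, with $\kappa\ge0$, under $(p,q)\to(e^{i\theta}p,e^{-i\theta}q)$. The factor $\mathcal F$ is invariant. Shift ${\rm Re}\,\sigma_0$ by $-iy$ and integrate over the overall phase. This leaves

$$
p=(p_0,s+it),\qquad q=(p_0,s-it),\qquad s,t\in\mathbb R^5,\quad p_0>0,
$$

with weight

$$
(2N/\pi)^6\;2\pi i^\kappa p_0J_\kappa(4Nyp_0)\;e^{2N(y^2-p_0^2-|s|^2-|t|^2)} .
$$

After integration over $s,t$, the polynomial factor has the parity of $p_0^\kappa$ and is divisible by it. We may therefore replace $2J_\kappa$ on the half line by the Hankel function $H^{(1)}_\kappa$ on the whole line, and move the contour to $p_0=s_0+ih$ with $s_0$ real.

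For $y\ge N^{-1/2}$ we have $|4Nyp_0|\ge2$ on this contour, and we use $|H^{(1)}_\kappa(z)|\lesssim|z|^{-1/2}e^{-{\rm Im}\,z}$. For smaller $y$ we keep the real contour and use $|J_\kappa(z)|\lesssim z^{-1/2}$. Since then $Nh^2\le1$, this changes the bounds below only by constants.

Split $s=(s',s'')$ and $t=(t',t'')$ in $\mathbb R^3\times\mathbb R^2$, and define

$$
\begin{gathered}
S=|p|^2+\mu^2,\qquad \Delta=\Delta_1+\Delta_2,\\
\Delta_1=|s\wedge t|^2+s_0^2|t|^2+h^2|s|^2,\qquad \Delta_2=\mu^2(s_0^2+|s'|^2+|t'|^2).
\end{gathered}
$$

The identity $|p\cdot p|^2=|p|^4-4|{\rm Re}\,p\wedge{\rm Im}\,p|^2$, and the same for $q$, gives $|\mathcal F|\le S^2-4\Delta_1$. On the other hand,

$$
\mathcal F=(p\cdot\tilde q+\mu^2)^2+(p\wedge\tilde q)\cdot(p\wedge\tilde q),\qquad |p\wedge\tilde q|^2=|p|^4-|p\cdot\bar{\tilde q}|^2 .
$$

The difference $|p\cdot\bar{\tilde q}|^2-|p\cdot\tilde q|^2$ is four times the scalar product of ${\rm Re}\,p\wedge{\rm Im}\,p$ and ${\rm Re}\,\tilde q\wedge{\rm Im}\,\tilde q$, so its modulus is at most $4\Delta_1$. This gives $|\mathcal F|\le S^2-4\Delta_2+4\Delta_1$. Combining the two bounds, $|\mathcal F|\le S^2-\frac43\Delta$. The modulus of the integrand is therefore at most a constant times

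$$
\mathcal N\,N^{7/2}\,|p_0/y|^{1/2}\,S^{-2m-4}\,e^{-2N\psi(S)-cN\Delta/S^2}\,|\Pi| .\tag{12}
$$

The region $|S-1|>\delta$ is negligible. For $\mu>1$ we have $\psi(S)\ge\psi(\mu^2)$, which supplies the extra factor in (10). It remains to show that

$$
\int_{|S-1|\le\delta}e^{-cN[(S-1)^2+\Delta]}\,ds_0\,d^5s\,d^5t\lesssim\frac{N^{-7/2}}{(1+a)^3h^{5/4}r}.
$$

We use $S-1=s_0^2+|s|^2+|t|^2\mp r^2$ and

$$
\int_0^\infty e^{-cN(\varrho^2\mp r^2)^2}d\varrho\lesssim N^{-1/2}/r .
$$

A variable whose square is $\lesssim\Delta$ can be dropped from $S$ at the price of lowering $c$. There are three cases.

(i) Let $\mu\ge1/2$. The seven variables $s_0,s',t'$ give $N^{-7/2}$. The angle between $s''$ and $t''$ gives $(N|s''|^2|t''|^2)^{-1/2}$. With $(|s''|,|t''|)=\varrho(\cos\theta,\sin\theta)$, the angle $\theta$ gives $(Nh^2\varrho^2)^{-1/2}$. These factors cancel the measure, and the total is $\lesssim N^{-5}/hr$.

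(ii) Let $\mu<1/2\le h$. Then $s$ gives $N^{-5/2}$ and $t'$ gives $(1+a)^{-3}$. Use $d^2t''=\pi\,d|t|^2$ and $(s_0,|t|)=\varrho(\cos\theta,\sin\theta)$. The angle gives $(N\varrho^4)^{-1/2}$, which again cancels the measure. The total is $\lesssim N^{-7/2}(1+a)^{-3}/r$.

(iii) Let $\mu,h<1/2$. One of $|s_0|,|s|,|t|$ is bounded below. The direction of the shorter of $s,t$ gives $(N|s|^2|t|^2)^{-2}$, which cancels their radial measures. The direction of the longer one, together with $e^{-ca^2s_0^2}$, gives $(1+a)^{-3}$. Take $\varrho,\theta$ as in (ii). For $\varrho\ge1/2$ the integrals over $\varrho,\theta,|s|$ give $N^{-3/2}/h$. For $\varrho<1/2$, $|s|$ is bounded below, and they give $N^{-1}e^{-cNh^2}\log N\lesssim N^{-3/2}h^{-5/4}$.

This proves (10).

In the bulk limit, (12) localizes the integral near $s_0=s=0$, $|t|=r$. If $\mu_*=0$ there are also the points $s=t=0$, $s_0=\pm r$, whose contribution is smaller by a factor $O(N^{-2})$. Put $b=|t|^2-r^2$. From (9),

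$$
\mathcal F=(1+b-2ihs_0-s_0^2-|s|^2)^2+4(s\cdot t)^2+4\mu^2(|s''|^2-|t'|^2).
$$

Also $\pi i^\kappa p_0H_\kappa^{(1)}(4Nyp_0)\sim\sqrt{\pi/4N}\,e^{4iNyp_0}$ near $p_0=ih$. On the scale $b,s_0,s=O(N^{-1/2})$ and $t'=O((1+a)^{-1})$, the total exponent is $N(y^2+2\mu^2-2)$ minus

$$
N(b-2ihs_0)^2+4Ns_0^2+4N\big[|s|^2-(s\cdot t)^2-\mu^2|s''|^2\big]+4a^2|t'|^2+o(1).
$$

The form in square brackets has eigenvalues $1,1,1,\epsilon,h^2$ up to $o(1)$. The Gaussian integrals now give (11), with (12) as a dominating function.

For $a\to\infty$ only $t'=0$ matters in (11). There the site integrals are constant along the circle. By (9), a site with chemical potential $\mu d_i$ contributes $(\epsilon+\mu^2d_i^2)^2$. Differentiating with respect to the $(\beta,\alpha)$ entry of $F_1$ or $F_2$ on that site multiplies this by the $(\alpha,\beta)$ entry of

$$
g(d_i)=-\frac{h+\mu d_i\omega}{\epsilon+\mu^2d_i^2}.\tag{13}
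$$

An ordinary site has $d_i=1$, and we write $g=g(1)=-h-\mu\omega$.

The absolute value of $G$ in (7) is not accessible to these polynomial averages, so we determine the law of $G$. Take the bulk limit with $a\to\infty$. Let $\langle\cdot\rangle_*$ be the normalized average with weight $(\det Y_0)^2$, and let $R=Y_0^{-1}$, with upper and lower blocks $R_{\alpha\beta}$. We claim that for orthonormal $w,w'$ supported on the defects,

$$
\langle|w^TRw'|\rangle_*=\frac{2r}{\pi\epsilon}+o(1).\tag{14}
$$

Rotations of the ordinary sites move any two unit vectors $x,x'$ into the first six sites. Hence (11) gives $\langle(x^TRx')^2\rangle_*\lesssim1$.

Let $E$ be a fixed $2\times2$ matrix acting on every site. Let $\partial_i$ be the derivative that adds $E$ at site $i$, minus the number ${\rm tr}\,Eg$. Take $Z=\det Y_0$ or $Z=x^T{\rm adj}(Y_0)x'$. By (11), every term $\langle\partial_iZ\,\partial_{i'}Z\rangle$ is $O(\langle(\det Y_0)^2\rangle)$. By (13), the terms with two different sites beyond the sixth are of smaller order. Thus $\sum_i\partial_iZ/\det Y_0$ is $o(N)$ in mean square for $\langle\cdot\rangle_*$, uniformly in $x,x'$.

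The first choice of $Z$ shows that ${\rm Tr}(ER)/N-{\rm tr}\,Eg\to0$ in mean square. For the second choice the sum equals

$$
[{\rm Tr}\,ER-(N-2)\,{\rm tr}\,Eg]\,x^TRx'-x^TRERx'.
$$

Summing also the squares over a basis of vectors $x$, we obtain, in probability,

$$
x^TRERx'=o(N),\qquad|RERx'|=o(N^{3/2}).\tag{15}
$$

These estimates close three Ward identities. In each we insert a smooth cutoff, equal to one for $Q\le K$ and to zero for $Q\ge2K$, where

$$
Q=1+\frac{\|R\|^2}{N^2}+\sum_e\frac{|Re|^2+|R^Te|^2}{N}+\sum_{e,e'}(e^TRe')^2
$$

and $e,e'$ run over the four defect coordinates. We have $\langle Q\rangle_*\lesssim1$. On the support of the cutoff, the $o(1)$ terms below are bounded in mean square and tend to zero in probability. We let $N\to\infty$ and then $K\to\infty$.

With $\partial_{ij}=\partial/\partial X_{ij}$, Gaussian integration by parts for a function $f$ and vector fields $\alpha,\beta$ reads

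$$
\langle f\,\alpha^TX\beta\rangle_*=\frac1N\Big\langle\sum_{ij}\partial_{ij}(f\alpha_i\beta_j)+2f\,(\beta^TR_{21}\alpha+\alpha^TR_{12}\beta)\Big\rangle_* .\tag{16}
$$

For unit $x,x'$ on the defects write $Rx=(u,v)$ and $Rx'=(u',v')$, so that $\partial_{ij}(u,v)=-R(e_iv_j,e_ju_i)$.

For the first identity take $\alpha=v'/N$, $\beta=v$ and $f=u\cdot v'/N$. The equation $Y_0Rx=x$ gives

$$
\alpha^TX\beta=yf-\mu\,v\cdot v'/N+o(1).
$$

On the right of (16), the two terms with a trace give $f\,(hf-\mu\,v\cdot v'/N)+o(1)$. All other terms, including the derivative of the cutoff, are $o(1)$ by (15). Since $y-h=h>0$, it follows that $f\to0$ in probability.

Eliminating $u'^TXv$ between the equations for $Rx$ and $Rx'$ gives $y(u\cdot u'-v\cdot v')=2\mu\,u'\cdot v+O(Q)$. Therefore

$$
u\cdot v'=o(N),\qquad u\cdot u'=v\cdot v'+o(N).\tag{17}
$$

From now on put $\phi=Rw'=(u,v)$, $w'=(w_1',w_2')$ and $\tau=|\phi|^2/2N$. The second identity comes from invariance of the Gaussian measure under rotations. Let $L_i$ generate the left rotation of $X$ by $e\,e_i^T-e_ie^T$, where $e$ is a defect index vector and $i$ is an ordinary site. With $u_e=e\cdot u$,

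$$
L_i\phi=(e\,u_i-e_iu_e,\,0)+(e\cdot w_1')\,R(e_i,0)+\mu R(e\,v_i,\,-e_iu_e).
$$

We use $\sum_i\langle L_i(u_if\det^2Y_0)\rangle=0$, for a smooth compactly supported function $f$ of $\tau$ and the four defect components of $\phi$. By (13), (15) and (17),

$$
\frac1N\sum_iL_iu_i=-\epsilon u_e-h\,e\cdot w_1'+o(1).
$$

The vector field $\mathcal D=N^{-1}\sum_iu_iL_i$ satisfies $\mathcal Du_e=\tau+o(1)$. It gives $o(1)$ on $\tau$ and on the other defect components. Moreover,

$$
\mathcal D\log|\det Y_0|=-\frac\mu N\,(u^TR_{21}e-e^TR_{12}u)+o(1)=o(1).
$$

Hence

$$
\langle(\epsilon u_e+h\,e\cdot w_1')f\rangle_*=\langle\tau\,\partial f/\partial u_e\rangle_*+o(1).\tag{18}
$$

Right rotations give the same equation for $v$.

For the third identity apply (16) to both terms on the left of

$$
w_1'^TXv+u^TXw_2'=1+y\,w'\cdot\phi,
$$

with $f=f(\tau)$ smooth and compactly supported. The trace terms give $h\,w'\cdot\phi$. The other terms without a derivative of $f$ add up to

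$$
\frac1N\,(v^TR_{21}w_1'+u^TR_{12}w_2')+o(1)=\tau+o(1).
$$

The vector field $\mathcal D$ that now acts on $f$ satisfies $\mathcal D\phi=-\tau\phi+o(\sqrt N)$. Hence

$$
\langle f\rangle_*=\langle(\tau-h\,w'\cdot\phi)f-2\tau^2f'\rangle_*+o(1).\tag{19}
$$

In both (18) and (19), $\mathcal DR$ is a bounded sum of terms $RBR$ and $[B,R]$. Each $B$ is $1/N$ times an outer product of a defect coordinate vector and a vector of length $\lesssim|\phi|$. On the support of $f$ the Cauchy–Schwarz inequality gives $|\mathcal DQ|\lesssim Q^{3/2}$. The derivative of the cutoff therefore contributes $O(K^{-1/2})$, which justifies both equations.

Pass to a weakly convergent subsequence. Equation (18) is Stein's characterization of the normal law [15]. Given $\tau$, the defect part of $\phi$ is Gaussian with mean $-hw'/\epsilon$ and covariance $\tau/\epsilon$ times the identity. Then (19) becomes

$$
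(r^2/\epsilon)\langle f\rangle=\langle\tau f-2\tau^2f'\rangle .
$$

Test functions shrinking to $\tau=0$ exclude an atom there. The only remaining solution has density proportional to $\tau^{-5/2}e^{-r^2/2\epsilon\tau}$. Inverse gamma laws of this kind are familiar from eigenvector overlaps [16,17].

Thus $w\cdot\phi$ converges in law to $r/\epsilon$ times a standard normal variable divided by the length of an independent standard normal three-vector. The mean modulus of this ratio is $2/\pi$. Second moments are bounded, so (14) follows.

We can now evaluate (7). The corner $d$ has density proportional to $\det(1-dd^T)^{(N-5)/2}$, with normalization asymptotic to $(N/2\pi)^2$ [18]. Including the factor $e^{a^2\|d\|^2/2}$, its weight is

$$
\lesssim N^2\exp(-N\epsilon\|d\|^2/2-cN\|d\|^4).
$$

For $1<\mu\le3$ the weight is also $\lesssim N^2e^{N\psi(\mu^2)}$, and this exponential is cancelled by the extra factor in (10). So $1+\delta<\mu^2\le9$ is negligible. Collisions with $\mu>3$ number $O(N^2)$ at most, by Bézout's theorem, and occur with exponentially small probability.

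Elsewhere put $\lambda=\max(\epsilon,\delta)$. Up to negligible terms we may take $\|d\|^2\lesssim\lambda$. For $k=1,2$ the weighted mean of $\|d\|^k$ is $\lesssim\lambda^{-2}(N\lambda)^{-k/2}$. In the window $|\epsilon|<\delta$ there is an extra factor $\log^6N$, apart from the cancelled exponential.

Take $m=2$. By homogeneity, the polynomials $\Pi$ for $(\det Y)^2$ and $G^2(\det Y)^2$ are $O(\lambda^4)$ and $O(\lambda^3)$. For $G(\det Y)^2$ the integral factorizes over the two defects. Insertions between different sites vanish, diagonal insertions are even in $d_i$, and the other insertions are odd. By the orthogonality relations for $w,w'$, this polynomial is $O(\lambda^3\|d\|)$.

Now use $|j|,|j'|\le\|d\|$, the estimate (10) and the Cauchy–Schwarz inequality. Up to negligible terms, and the logarithm in the window,

$$
\nu_\pm(y,\mu)\lesssim\frac{N^2\mu\,1_{y\le3}}{(1+a)^2y^{3/4}r},\qquad
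|\nu_+-\nu_-|\lesssim\frac{N^2\mu\,1_{y\le3}}{(1+a)^3y^{3/4}r}.\tag{20}
$$

The integral of $y^{-3/4}r^{-1}$ over $y\le3$ is $\lesssim|\epsilon|^{-3/8}$. The window thus contributes $o(N)$ to the total counts and $o(\sqrt N)$ to their difference. For $\mu\le\mu_0$ the functions $y^{-3/4}r^{-1}$ are uniformly integrable, and values of $y$ beyond the bulk contribute nothing in the limit. We may therefore integrate the bulk asymptotics over $y$.

In the bulk limit the weight of $d$ has total mass asymptotic to $\epsilon^{-2}$. Under it, the entries of $\sqrt{N\epsilon}\,d$ become independent standard normals. Both $j$ and $j'$ equal $(d_{12}-d_{21})/2$ to leading order, so the normalized means are

$$
\langle|j|\rangle\sim(\pi N\epsilon)^{-1/2},\qquad\langle jj'\rangle\sim\frac1{2N\epsilon}.
$$

By (11),

$$
\langle(\det Y)^2\rangle\sim\frac{\mathcal N\epsilon^{7/2}\Omega}{\pi y},\qquad\Omega=\int_{|t'|\le r}e^{-4a^2|t'|^2}d^3t',
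$$

and $\Omega\sim\pi^{3/2}/8a^3$ for $a\to\infty$.

Suppose $a\to\infty$. The quantities $\det Y$ and $G\det Y$ are polynomials in $d_1,d_2,w,w'$ whose coefficients are minors of $Y_0$. By (11) we may set $d=0$ in them, with a relative mean square error that tends to zero. The term $j'$ in (7), and the difference $\nu_+-\nu_-$, are of relative order $1/a$. So (14) gives

$$
\nu_\pm(y,\mu)\sim\frac{4N^3y\mu}{\pi}\cdot\frac{\epsilon^{7/2}\sqrt\pi}{8ya^3}\cdot\frac1{\epsilon^2}\cdot\frac{\mu}{\sqrt{\pi N\epsilon}}\cdot\frac{2r}{\pi\epsilon}=\frac{Nr}{\pi^2\mu}.
$$

Since $\int_0^{2\sqrt\epsilon}r\,dy=\pi\epsilon/2$, this proves (3). By (20), the ranges $a\le K$ and $\mu\ge1/2$ contain $O(N)$ collisions on average, for each fixed $K$. Integrating (3) between them and then letting $K\to\infty$ proves (2).

For the difference of the rates we need the mean of $G$ with weight $(\det Y)^2$. If $a\to\infty$, then (8) and (13) show that it is $-\mu j'/\epsilon+o(\|d\|)$. If $a$ stays finite, it is $O(\|d\|)$ and is multiplied by $\mu\to0$. In both cases $j'-2\mu G$ may be replaced by $j'(1+\mu^2)/\epsilon$, and

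$$
\nu_+(y,\mu)-\nu_-(y,\mu)\sim\frac{2N^2\mu(1+\mu^2)\,\Omega}{\pi^2\sqrt\epsilon}.
$$

After integration over $y$,

$$
2[\nu_+(\mu)-\nu_-(\mu)]\sim
\begin{cases}-N^{3/2}\alpha_0'(a),&a\text{ bounded},\\[2pt]
\sqrt{N/\pi}\,(1+\mu^{-2}),&a\to\infty .\end{cases}\tag{21}
$$

We integrate (21) from $\mu$ upward, using (20) for domination. The result is asymptotic to $N\epsilon\,\alpha_0(a)$, along every sequence with $\mu\le\mu_0$. This proves (4), provided that roots passing through $\xi=0$ make no net contribution at this order.

Such a passage occurs when $\mu$ or $-\mu$ is an eigenvalue of $C$. Almost surely these are simple zeros of $\chi(0,\mu)$. The mean number of real eigenvalues of $C$ is asymptotic to $\sqrt{2N/\pi}$, and their normalized mean distribution tends to the uniform law on $[-1,1]$ [1]. So passages matter only if $\mu_*>0$. It suffices to show that, for $\mu$ in a compact subset of $(0,1)$, the two directions of passage have probabilities tending to $1/2$. The symmetry $C\to-C^T$ lets us take the eigenvalue to be $-\mu$.

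Take its right eigenvector to be $e_1$, and let $P$ project onto $e_1^\perp$. Conditionally on this eigenvalue, $M=PC^T$ is an $(N-1)\times N$ Gaussian matrix weighted by $|\det(M+\mu P)|_{e_1^\perp}|$ [1]. Let $x_\pm$ be the unit null vectors of $M\mp\mu P$, and let $\Lambda_\pm$ be the products of the singular values of these matrices. Put

$$
\gamma_\pm=e_1\cdot x_\pm,\qquad\gamma=x_+\cdot x_- .
$$

The weight equals $|\gamma_-|\Lambda_-$. First order perturbation theory gives $\dot\xi=-2\mu\gamma_+\gamma_-/\gamma$.

Let $\mathcal V$ be the span of $x_\pm$, let $z$ be the distance from $e_1$ to $\mathcal V$, and define $T$ on $\mathcal V$ by $Tx_\pm=\pm x_\pm$. The Gram determinant of $e_1,x_+,x_-$ is $(1-\gamma^2)z^2$. By the Kac–Rice formula, the density of $(\gamma_+,\gamma_-,\gamma)$ is proportional to

$$
|\gamma_-|\,(1-\gamma^2)^{-3/2}z^{N-4}\,e^{-a^2\|PT\|^2/2}\,
\big\langle\Lambda_+\Lambda_-^2\;\big|\;M|_{\mathcal V}=\mu PT\big\rangle .\tag{22}
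$$

In particular $\gamma\ne0$ almost surely, for any $\mu>0$, so the passing root is simple.

We have $\|PT\|^2\ge2z$ and $\|PT\|^2\ge z^2[2+4\gamma^2/(1-\gamma^2)]$. A convex combination of these bounds gives

$$
\log z-\tfrac12\mu^2\|PT\|^2\le-\mu^2-c\Big[1-z+\frac{z^2\gamma^2}{1-\gamma^2}\Big].\tag{23}
$$

For small overlaps the left side is $-\mu^2-\frac12\epsilon(\gamma_+^2+\gamma_-^2)-2\mu^2\gamma^2$, up to cubic terms.

It remains to examine the conditional average in (22). Since $(M\mp\mu P)x_\mp=\mp2\mu Px_\mp$, we can write $\Lambda_\pm$ as $2\mu[(1-\gamma_\mp^2)/(1-\gamma^2)]^{1/2}$ times the modulus of the determinant of $M\mp\mu P$, compressed from $\mathcal V^\perp$ to $\{e_1,x_\mp\}^\perp$.

In the span of $e_1,x_+,x_-$ choose unit vectors $n_0\perp\mathcal V$ and $n_\pm\perp e_1,x_\mp$. The rows of the two compressed matrices that lie outside this span have a joint law independent of the overlaps. The remaining rows are $n_\pm^TM\mp\mu(n_\pm\cdot n_0)n_0^T$, and they are independent of the others. Given the others, the two determinants are therefore

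$$
A_\pm\,\big[\,Z_\pm+a\,(n_\pm\cdot n_0)\,B_\pm\big].
$$

Here $A_\pm$ and $B_\pm\in[-1,1]$ depend only on the other rows. The $Z_\pm$ are standard normals whose correlation is at most $|n_+\cdot n_-|$ in modulus.

For overlaps of order $N^{-1/2}$ this correlation tends to zero, and $|n_\pm\cdot n_0|=|\gamma_\pm|+O(1/N)$. The conditional average is then independent of $\gamma$ up to a factor $1+o(1)$. For general overlaps it is bounded, relative to its value at zero, by fixed powers of $1+N(1-z^2)$, $1/z$ and $1/(1-\gamma^2)$. These are absorbed by (23). Hence $\sqrt N(\gamma_+,\gamma_-,\gamma)$ is tight and its density is asymptotically even in $\gamma$. The two signs of $\dot\xi$ are equally likely in the limit, which completes the proof of (4).

In conclusion, the loss of imaginary eigenvalues in the quenched real Gaussian model is almost reversible. A return involves two eigenvalues, so by (2) there are on average $(\log N)/2\pi$ returns per eigenvalue, to leading order. For $N^{-1/2}\ll\mu\le\mu_0$, the ratio of $\langle n\rangle$ to the rate $2\nu_-$ at which eigenvalues arrive on the axis is asymptotic to $\sqrt{\pi/N}$, independently of $\mu$. In this sense the $\sqrt N$ line found in [3] is renewed each time $\mu$ increases by about $N^{-1/2}$. All of these statements concern ensemble means. The fluctuations of the number of returns, and the effect of a fermion determinant, remain open.

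&nbsp;

[1] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994).

[2] K.B. Efetov, Phys. Rev. Lett. **79**, 491 (1997).

[3] M.A. Halasz, J.C. Osborn and J.J.M. Verbaarschot, Phys. Rev. D **56**, 7059 (1997).

[4] M.A. Stephanov, Phys. Rev. Lett. **76**, 4472 (1996).

[5] Y.V. Fyodorov, B.A. Khoruzhenko and H.-J. Sommers, Phys. Lett. A **226**, 46 (1997).

[6] P.J. Forrester and T. Nagao, J. Phys. A **41**, 375003 (2008).

[7] S.-S. Byun, N.-G. Kang, J.O. Lee and J. Lee, arXiv:2105.11110.

[8] J.C. Osborn, Phys. Rev. Lett. **93**, 222001 (2004).

[9] G. Akemann, M.J. Phillips and H.-J. Sommers, arXiv:0911.1276.

[10] S.-S. Byun and K. Noda, *Real eigenvalues of asymmetric Wishart matrices*, preprint (2025).

[11] T. Grøsfjeld, B. Shapiro and K. Zarembo, arXiv:1806.08732; see also B. Shapiro and K. Zarembo, arXiv:1603.03307, and B. Shapiro, arXiv:2604.25785.

[12] R. Movassagh, J. Stat. Phys. **162**, 615 (2016).

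[13] Y.V. Fyodorov, arXiv:2506.21058.

[14] M.A. Halasz and J.J.M. Verbaarschot, Phys. Rev. D **52**, 2563 (1995).

[15] C. Stein, *Approximate Computation of Expectations* (IMS, Hayward, 1986).

[16] Y.V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018).

[17] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).

[18] M.L. Eaton, *Group Invariance Applications in Statistics* (IMS, Hayward, 1989), Ch. 7.
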